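# Tight Bounds for Database Layout with Few Volumes on Identical Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database layout spreads each file over the disks according to some pattern, and each distinct pattern is a *volume* that must be managed. We ask how many volumes a near-optimal layout needs. We consider $m$ identical disks without capacity constraints, a ratio $\gamma$ of seek cost to transfer cost, and queries that access one or two files. It is known that one volume suffices to minimize transfer time and that $m$ volumes suffice to minimize seek time. We show that the combined objective behaves very differently. For $2\le\gamma\le m$, allowing only $N$ volumes increases the optimal access time, in the worst case, by a factor of
$$\Theta\Big(1+\frac{\gamma}{N}+\frac{\log\gamma}{\log(2+\log_\gamma N)}\Big).$$
Thus polynomially many volumes are asymptotically no better than $\gamma/\log\gamma$ volumes, and a constant factor requires $2^{\gamma^{\Omega(1)}}$ of them. In the same range, disjoint disk groups, nested groups and contiguous stripes all lose a factor of $\Theta(\log\gamma)$. We also determine the loss up to constants when $\gamma>m$ and $N\ge m^2$, where it grows to $\Theta(1+m/\log N)$.

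## 1 Introduction

The I/O performance of a database depends on how its tables and indexes, which we call *files*, are spread over disks. A file that occupies many disks can be read in parallel. However, two files that are read together cause seeks on every disk they share. A good layout balances these two effects.

An administrator does not usually place each file separately. Instead, the administrator creates a few *volumes* (filegroups or tablespaces), each spread over the disks in fixed proportions, and assigns every file to one of them. This restriction has a cost. Suppose there are six disks and five files of equal size. Files $A$ and $B$ are joined with each other, and files $X,Y,Z$ are joined pairwise. With five volumes, we can give $A$ and $B$ three disks each and $X,Y,Z$ two disks each, so that no query seeks. With three volumes, we can avoid seeks by letting $A$ and $B$ reuse the volumes of $X$ and $Y$, but their join then takes 50% longer.

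We study this cost in the model of Agrawal, Chaudhuri, Das, and Narasayya [2], as formalized by Aggarwal, Feder, Motwani, Panigrahy, and Zhu [1]. The latter paper proves two structure theorems for disks of unlimited capacity. If only transfer time counts, it is optimal to stripe every file over all $m$ disks, which takes one volume. If only seek time counts, it is optimal to keep every file on a single disk, which takes at most $m$ volumes. In both cases an optimal layout simply divides the disks into groups. It is natural to ask whether disk groups, or at least a moderate number of volumes, remain nearly optimal when both costs count.

Throughout the paper, the disks are identical and have no capacity constraints. Transferring a block takes unit time, and $\gamma$ is the seek rate.

**Definition 1. [Layout with $N$ Volumes]**

INPUT: *A set of $m$ disks, a seek rate $\gamma$, an integer $N\ge1$, and a workload. The workload consists of files $u$ of sizes $r_u>0$ and queries with positive frequencies. A query is a single file or a pair of distinct files.*

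OBJECTIVE: *Choose for each file $u$ a* pattern *$f_u$, which is a probability distribution on the disks, so that at most $N$ distinct patterns (the* volumes*) occur and the cost is minimized. Disk $j$ holds $r_{uj}=r_uf_u(j)$ blocks of $u$. The* cost *is the frequency-weighted sum of the access times*
$$P(u)=\max_j r_{uj},\qquad P(u,v)=\max_j\big[r_{uj}+r_{vj}+\gamma\min\{r_{uj},r_{vj}\}\big].$$

Let $\mathrm{OPT}_N$ be the minimum cost, and let $\mathrm{OPT}$ be the minimum cost with no limit on the number of volumes. The *price of $N$ volumes*, written $\Pi(m,\gamma,N)$, is the supremum of $\mathrm{OPT}_N/\mathrm{OPT}$ over all workloads. The analysis of full striping in [1] gives $\Pi\le1+\gamma/2$, so we assume $\gamma\ge2$. Logarithms are to base 2 unless indicated, and we write
$$\Lambda(M,N)=1+\frac{\log M}{\log(2+\log_M N)}\qquad(M\ge2).$$

Our main result is that, for $2\le\gamma\le m$ and every $N\ge1$,
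$$\Pi(m,\gamma,N)=\Theta\big(\gamma/N+\Lambda(\gamma,N)\big).$$
The price falls in proportion to $1/N$ until it reaches $\Theta(\log\gamma)$. It then stays there for every $N$ polynomial in $\gamma$. For fixed $\rho$ and large $\gamma$, guaranteeing a factor $\rho$ requires $2^{\gamma^{\Omega(1/\rho)}}$ volumes. The lower bound allows arbitrary overlapping patterns, and it uses at most $\gamma^2N^4$ files, all of equal size. We deduce that, in the same range, disjoint disk groups lose a factor of $\Theta(\log\gamma)$, and that nested groups and contiguous stripes do no better.

We also treat the case $\gamma>m$, for $m^2\le N\le2^m$. Here the price is
$$\Theta\Big(\min\Big\{\frac{m}{\log N},\ \Lambda+\sqrt{\Lambda\gamma/m}\Big\}\Big),$$
where $\Lambda=\Lambda(M,N)$ for an explicit $M\le m$. For $N\ge2^m$ the price is at most 4, whatever the value of $\gamma$. All our upper bounds come from randomized procedures that convert a given layout without looking at the queries. The hidden constants in our theorems are absolute, and we have not tried to make them small.

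Section 2 reduces the problem to layouts in which each file is striped evenly over a subset of the disks. Sections 3 and 4 prove the upper and lower bounds for $\gamma\le m$. Section 5 treats $\gamma>m$. Section 6 discusses related work and the cases that remain open.

## 2 An Algorithm for Even Striping

We first show that uneven patterns can gain only a constant factor. We write $\mathrm E[X;\mathcal E]$ for the expectation of $X$ times the indicator of the event $\mathcal E$.

**Definition 2.** *A file is* striped on *a set $A$ of disks if its pattern is uniform on $A$. A layout is* even *if every file is striped on some set. For any layout, let*
$$t_u=\max_j r_{uj},\qquad \sigma_{uv}=\max_j\min\{r_{uj},r_{vj}\},$$
*and let $\hat P(u)=t_u$ and $\hat P(u,v)=t_u+t_v+\gamma\sigma_{uv}$.*

Each of $t_u$, $t_v$ and $\gamma\sigma_{uv}$ is at most $P(u,v)$. Hence $P\le\hat P\le3P$ for every query. When we convert one layout into another, primes denote quantities of the new layout.

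**Theorem 1.** *For every layout, there is an even layout of at most 4 times the cost. In particular, $\Pi(m,\gamma,N)\le4$ for $N\ge2^m$.*

*Proof.* Let $A_u(\theta)=\{j:r_{uj}>\theta\}$, so that $\int_0^{t_u}|A_u(\theta)|\,d\theta=r_u$. Choose $\theta_u\in[0,t_u)$ with density $|A_u(\theta)|/r_u$, and stripe $u$ on $A_u(\theta_u)$. Since $t'_u=r_u/|A_u(\theta_u)|$, we have
$$\mathrm E[t'_u;\theta_u<y]=y\qquad\text{for }0\le y\le t_u.$$
In particular, $\mathrm E[t'_u]=t_u$. If both $\theta_u$ and $\theta_v$ are at least $\sigma_{uv}$, the new sets of $u$ and $v$ are disjoint. Therefore
$$\mathrm E[\sigma'_{uv}]\le \mathrm E[t'_u;\theta_u<\sigma_{uv}]+\mathrm E[t'_v;\theta_v<\sigma_{uv}]=2\sigma_{uv}.$$
It follows that $\mathrm E[P'(u,v)]\le t_u+t_v+2\gamma\sigma_{uv}\le4P(u,v)$. □

For an even layout, let $A_u$ be the set on which $u$ is striped and let $x_u=|A_u|/m$. Thus $t_u=r_u/(x_um)$. The next lemma states what a conversion has to achieve.

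**Lemma 1.** *Suppose that every even layout can be converted into a random layout with at most $N$ volumes such that*

1. *$\mathrm E[t'_u]\le\rho\, t_u$ for every file $u$, and*
2. *$\gamma\,\mathrm E[\sigma'_{uv}]\le\rho\,(t_u+t_v)$ whenever $A_u\cap A_v=\emptyset$.*

*Then $\Pi(m,\gamma,N)\le24\rho$.*

*Proof.* If $A_u$ and $A_v$ intersect, then $\sigma_{uv}=\min\{t_u,t_v\}$. Since $\sigma'_{uv}\le\min\{t'_u,t'_v\}$, Condition 1 gives $\mathrm E[\sigma'_{uv}]\le\rho\sigma_{uv}$. Together with Condition 2, this shows that every query has $\mathrm E[P']\le2\rho\hat P\le6\rho P$. Now apply Theorem 1. □

## 3 An Algorithm for Reducing the Number of Volumes

Files that occupy many disks should be built from a few large groups of disks, while files that occupy few disks need many small groups. We therefore maintain several group sizes side by side. If a volume may combine up to $c$ groups, then consecutive sizes may differ by a factor of $c$.

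The *tier algorithm* takes an even layout and two powers of two, $K\ge1$ and $c\ge2$. Let $L=1+\lceil\log_cK\rceil$ and $K_i=\min\{c^{i-1},K\}$ for $1\le i\le L$. Then $K_1=1$, $K_L=K$, and $2\le K_i/K_{i-1}\le c$. The algorithm works on a given set of $D\ge LK$ disks, from which it forms disjoint *cells*. Tier $i$ consists of $K_i$ cells, each with $\lfloor D/(LK_i)\rfloor\ge D/(2LK_i)$ disks.

Every cell receives an independent uniform label from $\{1,\dots,m\}$. A cell *accepts* file $u$ if its label lies in $A_u$. The file is *placed* in the first tier that has an accepting cell. It is striped on the union of the first $c$ accepting cells of that tier, or of all of them if there are fewer than $c$. If no cell accepts the file, it is *rejected*. In the *single-cell variant*, $c=2$ and only the first accepting cell is used. Pseudo-code appears in the Appendix.

**Lemma 2.** *Both variants of the tier algorithm have the following properties.*

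*(a) If $A_u\cap A_v=\emptyset$ and both files are placed, then they share no disk.*

*(b) File $u$ is rejected with probability at most $e^{-Kx_u}$.*

*(c) $\mathrm E[t'_u;\,u\text{ is placed}]=O(Lm/D)\cdot t_u$.*

*The placed files use at most $\frac43K^c$ volumes. In the single-cell variant, they use at most $2K-1$ volumes, and these occupy disjoint sets of disks.*

*Proof.* No cell accepts two files with disjoint sets, which gives (a). The last tier alone gives (b). Tier $i$ yields at most $K_i^c$ volumes, or $K_i$ volumes in the single-cell variant. Summing the geometric series gives the two counts.

For (c), let $y_i=K_ix_u$ and let $X_i$ be the number of cells of tier $i$ that accept $u$. The $X_i$ are independent binomial variables with means $y_i$. If $u$ is placed in tier $i$, then
$$t'_u\le\frac{2Lm}{D}\,t_u\cdot\frac{y_i}{\min\{c,X_i\}}.$$
We show that the last factor has bounded expectation. Tier 1 contributes at most 1. For $i\ge2$, the file reaches tier $i$ with probability at most $e^{-y_{i-1}}$. We have $\Pr[X_i\ge1]\le y_i$ and $\mathrm E[1/(X_i+1)]\le1/y_i$, so $\mathrm E[1/X_i;X_i\ge1]\le\min\{y_i,2/y_i\}$. Since $y_i/c\le y_{i-1}$, tier $i$ contributes at most
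$$e^{-y_{i-1}}y_{i-1}+e^{-y_{i-1}}\min\{y_i^2,2\}.$$
The $y_i$ at least double from one tier to the next, so the first terms sum to $O(1)$. Among the second terms, those with $y_i\le1$ sum to at most $4/3$. The next one is at most 2, and the later ones are at most $2e^{-1},2e^{-2},2e^{-4},\dots$. This proves (c). Using one cell instead of two at most doubles $t'_u$. □

We choose the parameters as follows. For $M\ge2$, let $c_M$ be the largest power of two not exceeding $\max\{2,\log_MN\}$, and let $L_M=1+\lceil\log_{c_M}M\rceil$. Since $c_M\le2+\log_MN\le c_M^3$, we have
$$\Lambda(M,N)\le L_M\le3\Lambda(M,N).\tag{1}$$

**Theorem 2.** *If $2\le\gamma\le m$, then $\Pi(m,\gamma,N)=O(\gamma/N+\Lambda(\gamma,N))$. If $N<\gamma^2$, this bound is achieved by even layouts whose volumes occupy disjoint sets of disks.*

*Proof.* If $N=1$ or $\gamma<32$, use full striping, which satisfies Lemma 1 with $\rho=\gamma$. Otherwise, let $c=c_\gamma$ and let $K$ be the largest power of two not exceeding $\min\{N/2,\gamma/(3L_\gamma)\}$. This minimum is at least 1, because $L_\gamma\le2+\log\gamma$.

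Run the tier algorithm on $D=\lfloor m/2\rfloor\ge\gamma/3\ge LK$ disks. Stripe all rejected files on the remaining disks. If $N<\gamma^2$, use the single-cell variant, which gives at most $2K\le N$ disjoint volumes in total. Otherwise, there are at most $\frac43K^c+1\le\gamma^c\le N$ volumes.

A rejected file has $t'_u\le2r_u/m\le2t_u$. Hence Condition 1 of Lemma 1 holds with $\rho=O(L_\gamma)$. Two files with disjoint sets share a disk only if both are rejected, so
$$\gamma\,\mathrm E[\sigma'_{uv}]\le\gamma e^{-Kx_u}\cdot\frac{2r_u}{m}\le\frac{2\gamma}{K}\,t_u.$$
Finally, $\gamma/K=O(\gamma/N+L_\gamma)$, and (1) completes the proof. □

## 4 Workloads That Need Many Volumes

The tier algorithm reserves separate disks for each group size. One might hope to avoid this by forming large groups as unions of small ones. In this section we show that, in the worst case, no use of overlapping volumes gains more than a constant factor over Theorem 2.

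For patterns $f,\tilde f$ on a set of $d$ disks, write
$$\|f\|=d\max_jf(j),\qquad\langle f,\tilde f\rangle=d\sum_jf(j)\tilde f(j).$$
The uniform pattern has norm 1, and its inner product with every pattern is 1. In all our lower bounds, every file has size $m$. A layout on $m$ disks then satisfies
$$t_u=\|f_u\|,\qquad\langle f_u,f_v\rangle\le2\sigma_{uv}.\tag{2}$$
The inequality follows from $yy'\le(y+y')\min\{y,y'\}$, as in the proof of Lemma 2 of [1].

**Definition 3.** *A* set workload *is given by a set $G$ of $g$ colors and $n$ files $u$, each with a nonempty set $S_u\subseteq G$. Let $x_u=|S_u|/g$. Each file $u$ is a query of frequency $x_u/n$. Each ordered pair $(u,v)$ with $S_u\cap S_v=\emptyset$ is a query of frequency $1/(gn^2)$. For an assignment of patterns on any number of disks, let*
$$T=\mathrm E\big[x_u\|f_u\|\big],\qquad I=\mathrm E\big[\langle f_u,f_v\rangle;\,S_u\cap S_v=\emptyset\big],$$
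*where $u$ and $v$ are independent uniformly random files.*

By (2), a layout of cost $C$ satisfies
$$T\le C,\qquad I\le2gC/\gamma.\tag{3}$$
The following lemma is the main step. It says that with few patterns, $T$ and $I$ cannot both be small.

**Lemma 3.** *There is a constant $\kappa>0$ such that, for all $M\ge2$ and $N\ge1$, some set workload with $g\le M^{1/4}$ and $n\le M^2N^4$ has the following property. On any number of disks, every assignment with at most $N$ distinct patterns and $I\le1/100$ has $T\ge\kappa\Lambda(M,N)$.*

*Proof.* Let $\ell=\lfloor(\log M)/16\rfloor$ and $w=2^\ell$. If $\ell\ge11$, let $k=6+\lceil\log_wN\rceil$. Then $\log M\le18\ell$ and $k\le18(2+\log_MN)$, so
$$\Lambda(M,N)\le1+108\,\ell/\log k.$$
If $\ell<11$ or $k>w$, then $\Lambda(M,N)=O(1)$. In that case one color and one file suffice, since they force $T\ge1$. We may therefore assume that $\ell\ge11$ and $k\le w$, and it is enough to force $T\ge\ell/(10^5\log k)$.

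**The workload.** Let $g=w^4$. For each of the $\ell$ sizes $s\in\{1,2,4,\dots,w/2\}$, split $G$ into $s$ equal blocks. Associate the blocks with distinct points of the field $\mathbb F_g$, and fix an $s$-to-one map from $\mathbb F_g$ onto each block. For each polynomial $h$ over $\mathbb F_g$ of degree less than $k$, create a file $u=(s,h)$. Its set $S_u$ has one color from each block, namely the image of the value of $h$ at that block's point. There are $\ell g^k\le w^{29}N^4\le M^2N^4$ files.

For a random file of a given size $s$, the choices in any $k$ blocks are independent and uniform. Thus each color lies in $S_u$ with probability $x_u=s/g\le w^{-3}$. Moreover, any $i\le k$ given colors all lie in $S_u$ with probability at most $w^{-3i}$. A union bound gives
$$\Pr\big[|S_u\cap Z|\ge i\big]\le w^{-i}\qquad\text{whenever }|Z|\le w^2\text{ and }i\le k.\tag{4}$$

Suppose that an assignment on $d$ disks has at most $N$ patterns, $I\le1/100$, and $T<\tau/100$, where $\tau=\ell/(1000\log k)$. Note that $w^{-3}\le\tau\le w/4$. By Markov's inequality, at most a $1/100$ fraction of the files have $x_u\|f_u\|>\tau$. Give these files the uniform pattern. Now there are at most $N+1$ patterns, $I\le3/100$, and
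$$\|f_u\|\le\tau/x_u\qquad\text{for every }u.\tag{5}$$
From now on, $u$ is a uniformly random file and $J$ is a disk drawn from $f_u$.

**Claim 1:** *Each disk $j$ can be given a color $z(j)$ so that $\Pr[z(J)\in S_u]\ge1/48$.*

Unused disks may be colored arbitrarily. For the others, let $\lambda_j=d\Pr[J=j]$ and $\pi_j(z)=\Pr[z\in S_u\mid J=j]$. The indicator of $S_u\cap S_v=\emptyset$ is at least $1-|S_u\cap S_v|$. Hence
$$\mathrm E\big[d^2f_u(j)f_v(j);\,S_u\cap S_v=\emptyset\big]\ge\lambda_j^2\Big(1-\sum_z\pi_j(z)^2\Big).$$
The left sides are nonnegative, and their average over all $d$ disks is $I$. So the disks with $\sum_z\pi_j(z)^2<1/2$ satisfy $\frac1d\sum\lambda_j^2\le6/100$. By the Cauchy–Schwarz inequality, $J$ is such a disk with probability at most $1/4$. Also, $\Pr[\lambda_J<1/4]\le1/4$. With probability at least $1/2$, therefore, $J$ is a disk $j$ with
$$\lambda_j\ge1/4\qquad\text{and}\qquad\sum_z\pi_j(z)^2\ge1/2.$$

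Fix such a disk, and let $Z=\{z:\pi_j(z)\ge1/(2w)\}$. Since $\sum_z\pi_j(z)\le w/2$, we have $|Z|\le w^2$ and $\sum_{z\notin Z}\pi_j(z)^2\le1/4$. Conditioning on $J=j$ multiplies the probability of each file by $df_u(j)/\lambda_j$, which is at most $4\tau g\le w^5$ by (5). Then (4) gives $\Pr[|S_u\cap Z|\ge6\mid J=j]\le1/w$. Consequently,
$$\sum_{z\in Z}\pi_j(z)=\mathrm E\big[|S_u\cap Z|\ \big|\ J=j\big]\le6.$$
Since $\sum_{z\in Z}\pi_j(z)^2\ge1/4$, some color has $\pi_j(z)\ge1/24$. Choosing $z(j)$ to maximize $\pi_j$ proves the claim.

**Claim 2:** *There are sets $Q_u\subseteq S_u$, each of at most $k$ colors, such that $\Pr[z(J)\in Q_u]\ge1/50$.*

For each pattern $f$ in use, let $Y_f=\{z:\Pr[z\in S_u\mid f_u=f]\ge1/(2w)\}$. As before, $|Y_f|\le w^2$. Given the pattern $f_u$, the disk $J$ is independent of the file $u$. Hence
$$\Pr[z(J)\in S_u\setminus Y_{f_u}]\le1/(2w).$$
By (4) and a union bound over the patterns,
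$$\Pr\big[|S_u\cap Y_{f_u}|\ge k\big]\le(N+1)w^{-k}\le1/w.$$
Let $Q_u=S_u\cap Y_{f_u}$ if this set has fewer than $k$ colors, and let $Q_u=\emptyset$ otherwise. Since $w\ge2048$, we have $1/48-3/(2w)\ge1/50$. This proves the claim.

**Counting disks.** Let $b_z$ be the fraction of disks that have color $z$. By (5),
$$\Pr[z(J)=z\mid u]\le\min\{1,\tau b_z/x_u\}.$$
Call $z$ *scarce* for $u$ if $\tau b_z/x_u<1/(100k)$. The probability that $z(J)$ is a scarce color of $Q_u$ is at most $1/100$. By Claim 2, with probability at least $1/100$, the color $z(J)$ lies in $S_u$ and is not scarce.

Each of the $\ell$ possible values $x$ of $x_u$ has probability $1/\ell$. Given this value, a fixed color lies in $S_u$ with probability $x$. Therefore
$$\frac1{100}\le\frac1\ell\sum_z\ \sum_{x\le100k\tau b_z}\min\{x,\tau b_z\}.$$
The values $x$ are distinct powers of two. Those with $x\le\tau b_z$ contribute at most $2\tau b_z$ to the inner sum, and there are at most $\lceil\log(100k)\rceil$ others. Since $\sum_zb_z=1$ and $k\ge6$, the right side is at most
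$$\frac{\tau(10+\log k)}{\ell}\le\frac{5\tau\log k}{\ell}=\frac1{200},$$
a contradiction. □

**Corollary 1.** *If $2\le M\le\min\{m,\gamma\}$, then $\Pi(m,\gamma,N)=\Omega(\Lambda(M,N))$.*

*Proof.* Take the workload of Lemma 3. Give each color $\lfloor m/g\rfloor$ disks of its own, and stripe each file on the disks of its colors. No query seeks, and $t_u\le2/x_u\le2g$. Hence $\mathrm{OPT}\le4$.

Now consider a layout with at most $N$ volumes and cost $C$. By (3) and Lemma 3, either $C\ge\kappa\Lambda(M,N)$ or $C>\gamma/(200g)\ge M^{3/4}/200$. Since $\Lambda(M,N)\le1+\log M$, both cases give $C=\Omega(\Lambda(M,N))$. □

**Theorem 3.** *If $2\le\gamma\le m$ and $N\ge1$, then $\Pi(m,\gamma,N)=\Theta(\gamma/N+\Lambda(\gamma,N))$. The lower bound holds for workloads with at most $\gamma^2N^4$ files of equal size.*

*Proof.* By Theorem 2 and Corollary 1, it remains to prove $\Pi=\Omega(\gamma/N)$ when $2N\le\gamma$. Take $2N$ files, and make every ordered pair of distinct files a query of frequency 1. Giving each file $\lfloor m/(2N)\rfloor$ disks of its own shows that $\mathrm{OPT}\le16N^3$.

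In a layout with at most $N$ volumes, let $U$ be the set of files that share their pattern with another file. Then $|U|\ge N$. By the Cauchy–Schwarz inequality, $\sum_{u,v\in U}\langle f_u,f_v\rangle\ge|U|^2$. Each diagonal term equals another term in the same row, so the terms with $u\ne v$ sum to at least $N^2/2$. By (2), the cost is at least $\gamma N^2/4$. □

The theorem also settles the cost of three natural restrictions on the shape of the volumes.

**Corollary 2.** *Let $2\le\gamma\le m$. Consider even layouts with any number of volumes, in which the sets $A_u$ are (i) pairwise equal or disjoint, (ii) pairwise nested or disjoint, or (iii) intervals of consecutive disks. Each restriction increases the optimal cost by a worst-case factor of $\Theta(\log\gamma)$.*

*Proof.* Up to renumbering the disks, (i) implies (ii), and (ii) implies (iii). Theorem 2 with $N=\lceil\gamma\rceil$ gives the upper bound for (i).

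For the lower bound, take a layout of type (iii). Stripe every file with $|A_u|<m/\gamma$ on all disks. Such a file has $t'_u\le t_u$ and $\gamma\sigma'_{uv}\le\gamma r_u/m\le t_u$ for every $v$. Shrink each remaining interval to a dyadic subinterval of at least a quarter of its length. These changes multiply $\hat P$ by at most 5 and leave at most $8\gamma+1$ volumes. The lower bound now follows from Corollary 1. □

## 5 Arrays with Few Disks

Section 3 placed all rejected files on one shared volume. When $\gamma$ is much larger than $m$, the resulting seeks are too expensive, and most disks must keep their original roles. Throughout this section, we assume $\gamma>m\ge2$ and $m^2\le N\le2^m$, and we set
$$B=\log N,\qquad M=\max\Big\{2,\ \min\Big\{m,\frac{m^3}{\gamma B^2}\Big\}\Big\},\qquad\Lambda=\Lambda(M,N).$$
Moving each file of an even layout to one of its own disks shows that $1\le\Pi\le24m$. In bounding $\Pi$, we may therefore assume that $m$ exceeds a large constant. We begin with a standard covering construction.

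**Lemma 4.** *For large $m$, there is a family $\mathcal F$ of at most $N/2$ nonempty sets of disks with the following property. Every set of $s\ge1$ disks contains a member $A\in\mathcal F$ with*
$$1/|A|=O\big(1/s+\log(2m/s)/B\big).$$

*Proof.* It suffices to handle sizes $s$ that are powers of two. Put all singletons in $\mathcal F$. For each such $s$, let $k=\min\{s,\lfloor B/(16\log(2m/s))\rfloor\}$. If $k=0$, a singleton suffices. Otherwise, split the disks into $\lfloor s/k\rfloor$ blocks of at most $4mk/s$ disks, and add all $k$-subsets of each block. Any $s$ disks include $k$ disks from one block. The number of sets added is at most
$$m(4em/s)^k\le m(2m/s)^{4k}\le mN^{1/4}.$$
Since $N\ge m^2$, the total is at most $(2+\log m)N^{3/4}\le N/2$. □

**Lemma 5.** $\Pi(m,\gamma,N)=O\big(\min\{m/B,\ \Lambda+\sqrt{\Lambda\gamma/m}\}\big)$.

*Proof.* Shrinking each $A_u$ to the member of $\mathcal F$ given by Lemma 4 keeps disjoint sets disjoint. Since $s\log(2m/s)\le2m$ and $B\le m$, Lemma 1 gives $\Pi=O(m/B)$.

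Let $\delta=\min\{1/2,\sqrt{L_Mm/\gamma}\}$. By (1), it remains to prove $\Pi=O(L_M/\delta)$. If $\delta m<12L_M$, this follows from the first bound. Otherwise, let $D=\lfloor\delta m/2\rfloor\ge\delta m/3$, and let $K$ be the largest power of two not exceeding $\min\{M/2,D/L_M\}$.

Choose a uniformly random set $R$ of $2D$ disks. Run the tier algorithm with $c=c_M$ on half of $R$, with labels independent of $R$. Call the other half the *pool*. A rejected file with $A_u\subseteq R$ is striped on the pool. Any other rejected file is striped on the member of $\mathcal F$ that Lemma 4 provides inside $A_u\setminus R$. Since $M^c\le N$, the number of volumes is at most $\frac43(M/2)^c+1+N/2\le N$.

We first check Condition 2 of Lemma 1. Let $s=|A_u|$. Two files with disjoint sets can meet only in the pool, and they do so with probability at most $\delta^{s+1}$. Using $s\delta^{s-1}\le1$, we obtain
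$$\gamma\,\mathrm E[\sigma'_{uv}]\le\gamma\delta^{s+1}\cdot\frac{3r_u}{\delta m}\le\frac{3\gamma\delta}{m}\,t_u\le\frac{3L_M}{\delta}\,t_u.$$

We now check Condition 1. The tiers and the pool contribute $O(L_M/\delta)$ to $\mathrm E[t'_u]/t_u$. For the remaining case, let $s'=|A_u\setminus R|$. This variable is hypergeometric, and Vandermonde's identity gives
$$\mathrm E\Big[\frac1{s'+1}\Big]\le\frac{m+1}{(s+1)(m-2D+1)}\le\frac2s.$$
Thus $\mathrm E[s/s';s'\ge1]\le4$. Also, $\log(2m/s')\le\log(2m/s)+s/s'$, and rejection is independent of $R$. By Lemmas 2(b) and 4, the remaining case contributes
$$e^{-Kx_u}\cdot O\Big(1+\frac mB\,x_u\log\frac2{x_u}\Big)=O\Big(1+\frac{m\log(2K)}{BK}\Big).$$
Note that $\log(2K)\le B$. If $K>D/(2L_M)$, this contribution is $O(L_M/\delta)$. Otherwise $K>M/4$, and there are two cases. If $M=m$, the contribution is $O(1)$. If not, then $M\ge m^3/(\gamma B^2)$, and $\log(2K)/K=O(M^{-1/2})$ bounds the contribution by $O(\sqrt{\gamma/m})=O(L_M/\delta)$. □

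For the matching lower bound, we add files that occupy nearly all of the disks. A layout with few volumes must then fit the workload of Lemma 3 onto the disks that are left.

**Lemma 6.** *If $\gamma\ge\Lambda m$, then $\Pi(m,\gamma,N)=\Omega\big(\min\{m/B,\sqrt{\Lambda\gamma/m}\}\big)$.*

*Proof.* Take the set workload of Lemma 3 for $M$ and $N$. Form $\lfloor m/2\rfloor$ disjoint pairs from $\{1,\dots,m\}$, and let $\mathcal H$ be the family of sets obtained by choosing one element of each pair. The new workload has three parts.

1. For each $H\in\mathcal H$, there is a copy of the set workload with its frequencies divided by $|\mathcal H|$. We denote its files by $(u,H)$.
2. There are $m$ further files $1,\dots,m$, called *anchors*. Every ordered pair of distinct anchors is a query of frequency $1/m^3$.
3. For every file $(u,H)$ and every anchor $a\notin H$, the pair $((u,H),a)$ is a query of frequency $1/(m^2n|\mathcal H|)$.

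To bound the optimum, put anchor $a$ on disk $a$, and give each color $\lfloor m/(2g)\rfloor$ pairs of disks. Stripe $(u,H)$ on those disks of $H$ that belong to the colors of $S_u$. No query seeks. The first part costs at most 8, and each other part costs at most 1. Hence $\mathrm{OPT}\le10$.

Suppose that a layout with at most $N$ volumes has cost $C\le\eta\min\{m/B,\sqrt{\Lambda\gamma/m}\}$, where $\eta$ is a small constant. Put $\delta=Cm/\gamma$. Then
$$\delta\le\eta,\qquad\delta C\le\eta^2\Lambda,\qquad gCB/m\le2\eta.\tag{6}$$
The first two inequalities are immediate. For the third, if $M=2$ then $g=1$. Otherwise $M\le m^3/(\gamma B^2)$, and $gCB/m\le\eta M^{1/4}\sqrt{\Lambda/M}\le2\eta$.

Call a disk the *home* of an anchor if it holds more than half of that anchor. Let $R$ be the set of disks that are not homes.

**Claim 1:** $|R|\le8\delta m$.

By (2) and the cost of the second part,
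$$\sum_{a\ne a'}\sum_jf_a(j)f_{a'}(j)\le2\delta m.\tag{7}$$
If the terms $a=a'$ are included, the sum becomes $\sum_j(\sum_af_a(j))^2\ge m$. Hence
$$\sum_a\max_jf_a(j)\ge\sum_{a,j}f_a(j)^2\ge m-2\delta m,$$
and at most $4\delta m$ anchors have no home. A disk that is the home of $i\ge1$ anchors contributes at least $i(i-1)/4\ge(i-1)/2$ to (7). So shared homes reduce the number of distinct homes by at most another $4\delta m$. This proves the claim.

Let $\mu(f)$ be the total mass that a pattern $f$ puts on homes. Put $\epsilon=\eta^{1/3}$ and $\zeta=4\eta+4\epsilon+1/N$. Below, $(u,H)$ is a uniformly random file of the first part.

**Claim 2:** $\mathrm E[\mu(f_{u,H})]\le\zeta$.

For each home $j$, fix an anchor $a(j)$ whose home it is. These anchors are distinct. Let $\nu(f,H)$ be the mass of $f$ on the homes $j$ with $a(j)\notin H$. The files $(u,H)$ and $a(j)$ have $\sigma\ge mf_{u,H}(j)/2$. The cost of the third part therefore gives
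$$\mathrm E[\nu(f_{u,H},H)]\le2\delta.$$

Call $f$ *wide* if $\max_jf(j)\le\epsilon^2/B$. Since $x_u\ge1/g$, the first part gives $\mathrm E\|f_{u,H}\|\le gC$. By Markov's inequality and (6), $f_{u,H}$ fails to be wide with probability at most $2\epsilon$.

Now fix a wide pattern $f$ and let $H$ be random. The variable $\nu(f,H)$ has mean at least $\mu(f)/2$. It is a constant plus one independent term for each pair, and the squared ranges of these terms sum to at most $\sum_jf(j)^2\le\epsilon^2/B$. Hoeffding's inequality gives
$$\Pr[\nu(f,H)<\mu(f)/2-\epsilon]\le e^{-2B}\le N^{-2}.$$
So, except with probability $1/N$, all wide volumes of the layout satisfy $\mu(f)\le2\nu(f,H)+2\epsilon$. Combining these bounds gives $\mathrm E[\mu(f_{u,H})]\le4\delta+4\epsilon+1/N\le\zeta$, which proves the claim.

**Restricting to $R$.** For small $\eta$ and large $m$, we have $\zeta<1$, so $R$ is nonempty. Turn each pattern $f$ into a pattern $f'$ on $R$ by spreading the mass $\mu(f)$ uniformly over $R$. With the left sides normalized for $|R|$ disks,
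$$\|f'\|\le\frac{|R|}{m}\|f\|+\mu(f),\qquad\langle f',\tilde f'\rangle\le\langle f,\tilde f\rangle+\mu(f)+\mu(\tilde f).$$
Each $H$ now gives an assignment of at most $N$ patterns to the set workload. Let $T_H$ and $I_H$ be its parameters. By (3), (6) and the two claims,
$$\mathrm E[T_H]\le8\delta C+\zeta\le8\eta^2\Lambda+\zeta,\qquad\mathrm E[I_H]\le2gC/\gamma+2\zeta\le4\eta+2\zeta.$$
By Markov's inequality, some $H$ has both parameters at most three times these bounds. For small $\eta$ and large $m$, this $H$ has $I_H\le1/100$ and $T_H<\kappa\Lambda$, contradicting Lemma 3. □

**Theorem 4.** *If $\gamma>m\ge2$ and $m^2\le N\le2^m$, then, with $\Lambda$ as defined at the start of this section,*
$$\Pi(m,\gamma,N)=\Theta\Big(\min\Big\{\frac m{\log N},\ \Lambda+\sqrt{\Lambda\gamma/m}\Big\}\Big).$$

*Proof.* The upper bound is Lemma 5. If $\gamma<\Lambda m$, the lower bound follows from Corollary 1. Otherwise it follows from Lemma 6. □

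For example, with $N=m^2$ volumes, the price is $\Theta(\log m)$ at $\gamma=m$, it is $\Theta(\sqrt{m\log m})$ at $\gamma=m^2$, and it is $\Theta(m/\log m)$ for $\gamma\ge m^3$.

## 6 Related Work

The cost model comes from Agrawal et al. [2], who evaluated layout heuristics experimentally. Ozmen, Salem, Schindler, and Daniel [12] later approached workload-aware layout through nonlinear programming. Aggarwal et al. [1] proved the two structure theorems that prompted our question. They also gave a $(1+\gamma/2)$-approximation and showed that approximation within some constant multiple of $\gamma$ is NP-hard. Their analysis of full striping is the only earlier bound on $\Pi$ that we know of. Our lower bounds use no complexity assumption. Our upper bounds simplify a given layout, so they do not conflict with the hardness of finding a good one.

An even layout without seeks is a fractional coloring of the query graph in which vertices may receive different amounts of color. Such colorings were studied by Dvořák, Sereni, and Volec [7] and by Kelly and Postle [9]. Disjoint disk groups correspond to ordinary colorings. The closest analogue of Corollary 2(i) is due to Cardinal, Fiorini, Joret, Jungers, and Munro [5]. They showed that a perfect graph of entropy $H$ has a coloring of entropy at most $H+\log(H+1)+O(1)$, and they used an example with many scales to show that a logarithmic term is needed. That example is a comparability graph, whose fractional colorings can be realized by intervals. It therefore gives no lower bound against contiguous stripes, which Lemma 3 does.

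Several of our tools have earlier sources. Assigning each object to the first suitable item of a common random sequence goes back at least to Broder [4] and to Kleinberg and Tardos [10]. Giving the items power-law weights, at a logarithmic cost, appears in the work on channel simulation by Harsha, Jain, McAllester, and Radhakrishnan [8] and by Li and El Gamal [11]. The single-cell variant of our algorithm follows that idea. Claim 1 of Lemma 3 is an elementary form of the principle that large intersecting families concentrate on a few elements; see Dinur and Friedgut [6]. The use of polynomials to obtain limited independence is standard [3].

We have not determined the price when $\gamma>m$ and $N<m^2$. Our upper bounds also leave open the cases of heterogeneous disks and of binding capacity constraints.

## Appendix: Pseudo-Code for the Tier Algorithm

```
Algorithm 1  TIERS(sets A_u, powers of two K and c, a set of D disks)

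  L = 1 + ceil(log_c K)
  for i = 1 to L do
      K_i = min(c^(i-1), K)
      Form K_i cells, each from floor(D / (L K_i)) unused disks.
      Give each cell an independent uniform label in {1, ..., m}.
  end for
  for each file u do
      if some cell has its label in A_u then
          Let i be the first tier that contains such a cell.
          Stripe u on the first c such cells of tier i
              (on all of them if there are fewer than c).
      else
          Mark u as rejected.
      end if
  end for
```
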